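# The Polynomial-Time Rate of Recovering Distributions from Gaussian RKHS Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with RKHS embeddings ends with an estimate of a kernel mean, a sum of $n$ feature vectors whose weights may be negative. To simulate from this answer, one must first turn it into a probability distribution. With unlimited computation, the conversion loses only a constant factor in RKHS error. We determine what it loses in polynomial time, for the Gaussian kernel on $[-1,1]^d$ with bandwidth of order $\sqrt d$. Under the randomized exponential time hypothesis, the best rate that holds in all dimensions is $(\log n)^{-1/2+o(1)}$. This is so even if the estimate has error $n^{-1/2+\xi}$, i.i.d. uniform sample points, and weights of size at most $n^{-1+\xi}$, with $\xi>0$ arbitrarily small. The loss appears in dimension $(\log n)^{1+\xi}$, whereas the rate of the estimate can be preserved up to dimension $\log n/\log\log n$. The lower bound rests on a zero-knowledge probabilistically checkable proof whose length and query bound are both almost linear, which we construct.

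## 1 Introduction

RKHS embeddings make it possible to carry out probabilistic inference by linear algebra (Smola et al., 2007; Muandet et al., 2017). Conditioning, marginalization and Bayes' rule all have kernel versions that avoid density estimation (Song et al., 2009; Fukumizu et al., 2011). Much of their appeal comes from error bounds whose rates do not depend on the dimension.

Given a kernel $k$ with RKHS $\mathcal H$, these methods represent a distribution $P$ by its kernel mean, and return an estimate of it:

$$m_P=\int k(\cdot,x)\,dP(x),\qquad \hat m_P=\sum_{i=1}^n w_i\,k(\cdot,X_i). \tag{1}$$

The weights are real numbers of either sign, so $\hat m_P$ need not be the kernel mean of any distribution.

Kanagawa and Fukumizu (2014) asked whether $P$ can be recovered from a good estimate of this form. They studied signed averages that estimate moments, probabilities and density values. For prediction or resampling one needs an actual distribution $\hat P$ from which points can be drawn. Finding it is known as the *distributional pre-image problem* (Muandet et al., 2017). The least one can ask is that $m_{\hat P}$ be close to $m_P$ in $\mathcal H$. This poses no statistical difficulty, since projecting $\hat m_P$ onto the convex set of kernel means does not increase the error. We ask how well it can be done efficiently.

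Existing methods fit a mixture to $\hat m_P$ (Song et al., 2008; McCalman et al., 2013) or apply kernel herding (Chen et al., 2010; Kanagawa et al., 2016). Their guarantees presuppose a suitable set of candidates or the solution of a nonconvex problem. For nonnegative weights, the single-point pre-image is the mode of a kernel density estimate, and it can be approximated in quasi-polynomial time (Lee et al., 2021; Luo et al., 2023).

Some obstacles are also known. The Gaussian embedding has no Hölder-continuous inverse for Wasserstein and related distances (Vayer and Gribonval, 2023; Pegoraro, 2026). That obstacle disappears when the error is measured in $\mathcal H$. Realizing prescribed low-order moments is computationally hard (Pitowsky, 1991; see also Bresler et al., 2014; Montanari, 2015). Those results do not settle our question, because an accurate kernel mean also supplies moments of high order, which might give the solution away.

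**Contributions.** First, we prove that no polynomial-time procedure returning a distribution on the cube has error $(\log n)^{-1/2-\xi}$, under the randomized exponential time hypothesis. The hard estimates satisfy the conditions of Kanagawa and Fukumizu (2014) with both exponents arbitrarily close to their best value $1/2$.

Second, we give a polynomial-time version of herding with error $O(\sqrt{\log\log n/\log n})$ in every dimension. The exponent $1/2$ is therefore exact.

Third, we construct the proof system needed for the lower bound. Broadbent and Grilo (2020) used proofs whose small marginals can be simulated without a witness to show that a marginal problem is hard, and we borrow this idea. Classical zero-knowledge probabilistically checkable proofs of polynomial length are due to Kilian et al. (1997) and Gur et al. (2025). A sharp rate requires the length, the number of violated constraints and the number of simulated positions all to be almost linear in the size of the formula. We know of no earlier construction with these parameters.

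Section 2 defines the problem. Section 3 states the lower bound and its consequences, and Section 4 states the matching upper bound. Section 5 contains the proofs.

## 2 Preliminaries

### 2.1 Kernel Mean Estimates

**Kernel.** Let $\mathcal X=[-1,1]^d$ and

$$k(x,x')=\exp\left(-\frac{\|x-x'\|^2}{2\sigma d}\right),\qquad x,x'\in\mathbb R^d.$$

We take $\sigma=1$ in all statements except Corollary 1. The bandwidth is then comparable to the typical distance between two points of $\mathcal X$, as in the median heuristic. Put $\omega(x)=\exp(-\|x\|^2/(2\sigma d))$. For a polynomial $\sum_\alpha c_\alpha x^\alpha$ we have (Minh, 2010)

$$\Big\|\omega\sum_\alpha c_\alpha x^\alpha\Big\|_{\mathcal H}^2=\sum_\alpha c_\alpha^2\,\alpha!\,(\sigma d)^{|\alpha|}. \tag{2}$$

**Admissible problems.** Let $0<\xi<1/2$. A *$\xi$-admissible problem of size $n$* consists of a dimension $d$, a distribution $P$ on $\mathcal X$ with a bounded density, and a random estimate (1). We require that $X_1,\dots,X_n$ be i.i.d. uniform on $\mathcal X$ and that

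$$\max_i|w_i|\le n^{-1+\xi},\qquad \mathbb E\|\hat m_P-m_P\|_{\mathcal H}\le n^{-1/2+\xi}. \tag{3}$$

These conditions imply the bounds assumed in Theorem 1 of Kanagawa and Fukumizu (2014), with $b=c=1/2-\xi$. They keep $d$ and $P$ fixed, while we seek guarantees that are uniform in both. We use none of their convergence rates.

### 2.2 Decoders

A *decoder* is a randomized algorithm that reads binary digits of $(w_i,X_i)_{i\le n}$ and returns a point $X'\in\mathbb R^d$. Let $\hat P$ be the conditional law of $X'$ given the input. The *risk* of the decoder is

$$\mathbb E\|m_{\hat P}-m_P\|_{\mathcal H}.$$

A decoder is *proper* if $X'$ always lies in $\mathcal X$. Polynomial time means time polynomial in $n$ and $d$. A procedure that outputs particles, a mixture or a generative model becomes a decoder by drawing one point from its output. By Jensen's inequality, the risk is then at most the expected error of that procedure.

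The *randomized exponential time hypothesis* (rETH) states that there is $c>0$ such that no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. By the sparsification lemma (Impagliazzo et al., 2001), it also excludes time $2^{o(v)}$ for formulas with $v$ clauses.

## 3 Main Theorem

**Theorem 1.** *Assume rETH and let $0<\xi<1/2$. For every polynomial-time proper decoder there are infinitely many $n$ for which some $\xi$-admissible problem of size $n$ and dimension $d\le(\log n)^{1+\xi}$ satisfies*

$$\mathbb E\|m_{\hat P}-m_P\|_{\mathcal H}\ge(\log n)^{-1/2-\xi}. \tag{4}$$

*For decoders that need not be proper, the same holds with $(\log n)^{-3/2-\xi}$ on the right.*

The errors in (3) and (4) are measured in the same norm, so the whole loss is computational. The hard estimates are themselves generated in time polynomial in $n$. Thus a kernel mean can be easy to estimate at nearly the parametric rate while no nearby distribution is easy to sample.

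Negative weights are essential here. The distributions $P$ in the proof are concentrated on a set that, with high probability, contains no sample point. The estimate reaches their kernel means through cancellation.

### 3.1 Polynomial Rates - NP-Hardness

If the bandwidth is part of the input, a weaker hypothesis excludes every polynomial rate.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $a>0$ and $0<\xi<1/2$. No polynomial-time decoder, proper or not, has risk at most $n^{-a}$ on all $\xi$-admissible problems of large size $n$, when an integer $\sigma\in[1,n]$ is given with the input.*

### 3.2 Longer Running Times - The Cost of Accuracy

Theorem 1 also bounds the time needed to reach a prescribed accuracy. Write $\varepsilon=\|\hat m_P-m_P\|_{\mathcal H}$.

**Corollary 2.** *Assume rETH, and let $0<a<2$, $0<c\le1$ and $C>0$. No proper decoder, given $\delta$, runs in time $\mathrm{poly}(n,d)\exp(\delta^{-a})$ and always achieves $\|m_{\hat P}-m_P\|_{\mathcal H}\le C\varepsilon^c+\delta$.*

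Indeed, the choice $\delta=(\log n)^{-1/a}$ would give a polynomial-time decoder with risk $O((\log n)^{-1/a})$ on admissible problems. This contradicts (4) for small $\xi$.

## 4 Recovery at the Optimal Rate

Each step of herding maximizes an RKHS function over $\mathcal X$. We show that, to accuracy $\delta$, a function of unit norm depends only on $\|x\|$ and on $O(\delta^{-2})$ linear forms. This leads to the following result.

**Theorem 2.** *Let $X_1,\dots,X_n\in\mathcal X$ and $\sum_i|w_i|\le n$. Let $P$ be any distribution on $\mathcal X$, and put $\varepsilon=\|\hat m_P-m_P\|_{\mathcal H}$. Given $\hat m_P$ and $0<\delta<1/2$, a deterministic algorithm finds $O(\delta^{-2})$ points of $\mathcal X$ whose empirical distribution $\hat P$ satisfies*

$$\|m_{\hat P}-m_P\|_{\mathcal H}\le3\varepsilon+3\delta,$$

*in time $\mathrm{poly}(n,d)\exp\big(O(\delta^{-2}\log(1/\delta))\big)$. If $d\le\log n/\log\log n$, the bound with $\delta=n^{-1/2}$ can be attained in polynomial time.*

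The choice $\delta^2=\log\log n/\log n$ gives polynomial time in every dimension. Together with Theorem 1, this yields the following rates for proper decoders on $\xi$-admissible problems.

| Running time | Dimension | Risk |
|---|---|---|
| unlimited | any | $O(n^{-1/2+\xi})$ |
| polynomial | $d\le\log n/\log\log n$ | $O(n^{-1/2+\xi})$ |
| polynomial | $d\le(\log n)^{1+\xi}$, or any | $(\log n)^{-1/2+o(1)}$, optimal under rETH |

By Corollary 2, the exponent $2$ in the running time of Theorem 2 is optimal as well.

## 5 Proofs

### 5.1 Proof of Theorem 1

We place $P$ near the encoded solutions of a formula and compute $\hat m_P$ without knowing a solution. A good decoder then reveals whether a solution exists. The encoding is given by the next proposition, which is proved in Section 5.3.

**Proposition 1.** *Fix a rational $\beta\in(0,1/20]$, and put $d=\lfloor v^{1+\beta}\rfloor$, $\Gamma=\lfloor v^{1-\beta}\rfloor$ and $\Delta=\lfloor v^\beta\rfloor$. For large $v$, from a 3-CNF formula $\Phi$ with $v$ clauses one can compute in polynomial time a polynomial $R=\sum_c\rho_c$ in $d$ variables with the following properties.*

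*(i) There are at most $d$ terms $\rho_c$, and each variable occurs in at most $\Delta$ of them. Each term is multilinear of degree at most two, involves at most three variables, and maps $\{\pm1\}^d$ into $[0,3]$.*

*(ii) If $\Phi$ is unsatisfiable, then $R\ge\Gamma$ on $\{\pm1\}^d$.*

*(iii) There is a randomized polynomial-time simulator which, given $\Phi$ and $S\subset\{1,\dots,d\}$ with $|S|\le\Gamma$, returns an element of $\{\pm1\}^S$. If $\Phi$ is satisfiable, there is a random vector $Y\in\{\pm1\}^d$ with $R(Y)=0$ such that, for every such $S$, the output has the law of $(Y_j)_{j\in S}$.*

*Proof of Theorem 1.* Take a rational $\beta\le\xi/20$ and let $v$ be large. Put $\kappa=\Gamma/(\Delta d)\asymp v^{-3\beta}$, and let $\tau$ be the power of two in $(\kappa/48,\kappa/24]$. In Steps 1 and 2 we allow any integers $\sigma\ge1$ and $4\le J\le\Gamma$, and set

$$n=(\sigma J)^J.$$

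**Step 1: the estimate.** Let $u_{\pm1}=(2/\tau)\mathbf 1_{\pm[1-\tau,1]}$. These are probability densities with respect to the uniform distribution on $[-1,1]$. Draw $X_1,\dots,X_n$ uniformly from $\mathcal X$. For every $i$ and every $S$ with $|S|\le J$, run the simulator independently to obtain $Y^{i,S}$. Define

$$w_i=\frac1n\sum_{|S|\le J}\ \prod_{j\in S}\Big(u_{Y^{i,S}_j}(X_{ij})-1\Big). \tag{5}$$

There are at most $(ed/J)^J$ sets $S$. Hence

$$n|w_i|\le G:=\Big(\frac{2ed}{J\tau}\Big)^J,$$

and the weights can be computed in time $nG\,\mathrm{poly}(v,\log n)$. They depend on $O(\log v)$ digits of each $X_{ij}$. Further digits are drawn when the decoder asks for them.

Suppose that $\Phi$ is satisfiable. Let $P$ have density $\mathbb E_Y\prod_ju_{Y_j}(x_j)$ with respect to the uniform distribution on $\mathcal X$. We claim that

$$\mathbb E\|\hat m_P-m_P\|_{\mathcal H}\le(G+e^{4J})\,n^{-1/2}. \tag{6}$$

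The pairs $(w_i,X_i)$ are i.i.d., so $\mathbb E\|\hat m_P-\mathbb E\hat m_P\|_{\mathcal H}\le Gn^{-1/2}$. It remains to bound the bias.

The space $\mathcal H$ is the $d$-fold tensor power of the RKHS of $\exp(-(s-t)^2/(2\sigma d))$. In that one-dimensional space, let $\mu_0$ and $\mu_{\pm1}$ be the kernel means of the uniform distribution and of the densities $u_{\pm1}$. For $z\in\mathbb C$ define, in the complexification of $\mathcal H$,

$$\Theta(z)=\mathbb E_Y\bigotimes_{j=1}^d\big(\mu_0+z(\mu_{Y_j}-\mu_0)\big)=\sum_{r=0}^d\Theta_rz^r.$$

Then $m_P=\Theta(1)$. By (5) and property (iii), $\mathbb E\hat m_P=\sum_{r\le J}\Theta_r$.

All inner products among $\mu_0,\mu_1,\mu_{-1}$ lie in $[1-2/(\sigma d),1]$. Therefore

$$\|\mu_0+z(\mu_{\pm1}-\mu_0)\|^2\le1+\frac{4(|z|+|z|^2)}{\sigma d},$$

and $\|\Theta(z)\|\le e^{4J}$ on the circle $|z|^2=\sigma J$. Cauchy's estimate gives $\|\Theta_r\|\le e^{4J}(\sigma J)^{-r/2}$. Since $\sigma J\ge4$, the sum over $r>J$ is at most $e^{4J}n^{-1/2}$. This proves (6).

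**Step 2: two test functions.** The index $1$ refers to proper decoders and the index $2$ to arbitrary ones. Put $\mathcal X_1=\mathcal X$, $\mathcal X_2=\mathbb R^d$, and

$$R_1=R,\qquad R_2=R+\frac{3\Delta}\kappa\sum_{j=1}^d(1-x_j^2)^2,\qquad\Psi_s=\omega\cdot\Big(1-\frac{2R_s}\Gamma\Big)\quad(s=1,2).$$

For $x\in\mathbb R^d$, let $y\in\{\pm1\}^d$ be its sign vector and let $\theta=\|x-y\|/\sqrt d$. By (i), the first and second partial derivatives of $\rho_c$ at $y$ are at most $3/2$ in absolute value. Expanding each term at $y$ gives

$$|R(x)-R(y)|\le\tfrac32\Delta\sum_j\big(|x_j-y_j|+|x_j-y_j|^2\big)\le\tfrac32\Delta d(\theta+\theta^2). \tag{7}$$

We have $(1-x_j^2)^2\ge(x_j-y_j)^2$ and $\frac32(\theta+\theta^2)\le\kappa/2+3\theta^2/\kappa$. Thus $R_2(x)\ge R(y)-\Gamma/2$. The multilinear polynomial $R_1$ attains its minimum over $\mathcal X$ at a vertex. With (i) and (ii), it follows that

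$$\Psi_s\le2\ \text{ on }\mathcal X_s,\qquad\text{and}\qquad\Psi_s\le0\ \text{ on }\mathcal X_s\ \text{ if $\Phi$ is unsatisfiable}. \tag{8}$$

If $\Phi$ is satisfiable and $x$ is in the support of $P$, then $R(y)=0$ and $|x_j-y_j|\le\tau$ for all $j$. By (7),

$$R_s(x)\le3\Delta d\tau+12\Delta d\tau^2/\kappa\le\Gamma/4.$$

Since $\omega\ge e^{-1/2}$ on $\mathcal X$, we obtain

$$\langle\Psi_s,m_P\rangle_{\mathcal H}\ge e^{-1/2}/2>0.3. \tag{9}$$

We next bound the norms. By Parseval's identity on $\{\pm1\}^d$, the squared coefficients of each $\rho_c$ sum to at most $9$. So the constant term of $R$ is at most $3d$, and its other squared coefficients sum to at most $9\Delta d$. Eq. (2) yields

$$\|\omega R\|_{\mathcal H}^2\le18\sigma^2\Delta d^3,\qquad\Big\|\omega\sum_j(1-x_j^2)^2\Big\|_{\mathcal H}^2\le33\sigma^4d^5.$$

Consequently,

$$\|\Psi_1\|_{\mathcal H}=O(\sigma v^{1/2+3\beta}),\qquad\|\Psi_2\|_{\mathcal H}=O(\sigma^2v^{3/2+8\beta}). \tag{10}$$

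Now consider a decoder with values in $\mathcal X_s$. Run it on the estimate (5), and accept $\Phi$ if $R_s(X')<\Gamma/2$, that is, if $\Psi_s(X')>0$. By (8), an unsatisfiable formula is never accepted. Suppose that $\Phi$ is satisfiable and that

$$\|\Psi_s\|_{\mathcal H}\cdot\mathbb E\|m_{\hat P}-m_P\|_{\mathcal H}\le0.1. \tag{11}$$

Then $\mathbb E\Psi_s(X')\ge0.2$ by (9). By (8), $\Phi$ is accepted with probability at least $0.1$.

**Step 3: the parameters.** Take $\sigma=1$ and $J=\Gamma$. For large $v$,

$$v^{1-\beta}\le\log n=o(v),\qquad G\le v^{6\beta J}\le n^{12\beta},\qquad e^{4J}=n^{o(1)}.$$

By (6), a satisfiable formula therefore gives a $\xi$-admissible problem. Its dimension satisfies $d\le(\log n)^{(1+\beta)/(1-\beta)}\le(\log n)^{1+\xi}$.

Suppose that a polynomial-time decoder with values in $\mathcal X_s$ violates the theorem. For large $v$, its risk on these problems is below

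$$(\log n)^{-(s-1/2+\xi)}\le v^{-(1-\beta)(s-1/2+\xi)}.$$

By (10), the left side of (11) is $O(v^{10\beta-\xi})$, which tends to zero. A constant number of repetitions then decides $\Phi$ with bounded error in time $n^{O(1)}=2^{o(v)}$. This contradicts rETH. □

### 5.2 Proof of Corollary 1

*Proof.* Apply Steps 1 and 2 with $\beta=1/20$, constant integers $K\ge3/\xi$ and $J\ge\max(4,4/a)$, and $\sigma=v^K$. Now $n$ is polynomial in $v$. For large $v$ we have $G\le v^{2J}\le n^{2/K}$, so a satisfiable formula gives a $\xi$-admissible problem.

By (10), $\|\Psi_2\|_{\mathcal H}=O(v^{2K+2})$, while $n^{-a}\le v^{-4K}$. A decoder with risk at most $n^{-a}$ therefore satisfies (11). It would place 3-SAT in BPP. □

### 5.3 Proof of Proposition 1

We express $\Phi$ by a few equations over one very large field, and represent each unknown by a random polynomial over a small field. Several ingredients are classical:

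- Tests along axis-parallel lines appear in Babai et al. (1991), and certificates of ideal membership in Ben-Sasson and Sudan (2008).
- Masking by random polynomials is used by Ben-Sasson et al. (2016) and Gur et al. (2025).
- Chen et al. (2008) share a secret from an extension field, and Cascudo et al. (2018) simulate coordinatewise products in such a field.

The point specific to our construction is to mask modulo a *maximal* ideal with univariate generators. A nonzero polynomial of low degree that vanishes on the queried points is then invertible, and this gives the simulator.

**Notation.** Fix an integer $\ell>5/\beta$. Implied constants may depend on $\ell$. Put $h=\lceil(3v)^{1/\ell}\rceil$, and choose primes $p_j\in(2^jh,2^{j+1}h]$ for $j=1,\dots,\ell$. Let $D=(2\ell+1)p_\ell$, and let $q$ be the least power of two with $q\ge24\ell D$. Then $q\asymp h\asymp v^{1/\ell}$.

Let $\mathbb F$ be the field with $q$ elements and $\mathbb F[T]=\mathbb F[T_1,\dots,T_\ell]$. Write $\mathbb F[T]_M$ for the polynomials of degree less than $M$ in each variable. A *line* always means an axis-parallel line.

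Choose an irreducible $Z_j\in\mathbb F[T_j]$ of degree $p_j$. In characteristic two this takes deterministic polynomial time (Shoup, 1990). Put

$$\mathcal I=(Z_1,\dots,Z_\ell),\qquad\mathbb K=\mathbb F[T]/\mathcal I.$$

The ring $\mathbb K$ is a tensor product of finite fields of pairwise coprime degrees over $\mathbb F$, so it is a field. The same holds if one variable is omitted. We identify elements of $\mathbb K$ with *reduced* polynomials, those of degree less than $p_j$ in each $T_j$. Successive division by $Z_1,\dots,Z_\ell$ shows that

$$F\in\mathcal I\cap\mathbb F[T]_M\quad\Longrightarrow\quad F=\sum_jZ_jC_j\ \text{ with }C_j\in\mathbb F[T]_M. \tag{12}$$

An *axis map* $L$ in direction $j$ first reduces a polynomial modulo $Z_j$. It then applies a fixed linear map of the span of $1,T_j,\dots,T_j^{p_j-1}$ to itself, treating the other variables as scalars. Thus $L$ commutes with multiplication by polynomials that do not involve $T_j$. It maps $\mathcal I$ into $\mathcal I$, so it also acts on $\mathbb K$.

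We need a simple version of the low-degree test.

**Lemma 1.** *Let $1\le r\le\ell$ and $f:\mathbb F^r\to\mathbb F$. Say that a line fails if the restriction of $f$ to it is not a polynomial of degree less than $3D$. Let $\eta(f)$ be the number of failing lines divided by $q^{r-1}$. If $\eta(f)\le8^{-r}/q$, then outside a fraction $2^r\eta(f)$ of the points, $f$ agrees with a polynomial of degree less than $3D$ in each variable.*

*Proof.* For $r=1$ the hypothesis forces $\eta(f)=0$. For $r>1$, put $f_t=f(\cdot,t)$. Then $\eta(f)=\eta'+\mathbb E_t\eta(f_t)$, where $\eta'$ is the fraction of failing lines in the last direction.

Call $t$ good if $\eta(f_t)\le8^{1-r}/q$. At least $7q/8$ values are good. For each of them, induction gives a polynomial $g_t$ that differs from $f_t$ on a fraction at most $2^{r-1}\eta(f_t)\le1/q$.

Choose $3D$ good values and interpolate the corresponding $g_t$ in the last variable, obtaining a polynomial $g$. Let $t$ be another good value. We have $g(x,t)=g_t(x)$ whenever the line above $x$ does not fail and $f_{t'}(x)=g_{t'}(x)$ for all $3D+1$ values $t'$ involved. This excludes a fraction at most $(3D+2)/q<1/2$ of the points $x$. By the Schwartz–Zippel lemma, distinct polynomials of these degrees agree on a fraction at most $3\ell D/q\le1/8$. Hence $g(\cdot,t)=g_t$ for every good $t$.

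Finally, take a line in the last direction that does not fail, but on which $f$ and $g$ are not identical. On this line they differ at $7q/8-3D\ge3q/4$ or more good values. Such lines therefore form a fraction at most $\frac43\,2^{r-1}\mathbb E_t\eta(f_t)$. Adding $\eta'$ proves the lemma. □

*Proof of Proposition 1.*

**Step 1: equations over $\mathbb K$.** We construct a system of $O(h)$ equations in $O(h)$ unknowns from $\mathbb K$ that is solvable exactly when $\Phi$ is satisfiable. Each equation has one of the forms

$$a=\text{constant},\qquad a=b+b',\qquad a=bb',\qquad a=Lb, \tag{13}$$

where $L$ is an axis map.

Fix $\Sigma\subset\mathbb F$ of size $h$, with a cyclic order. The *array* of $a\in\mathbb K$ is the restriction of its reduced polynomial to $\Sigma^\ell$. Every function $\Sigma^\ell\to\mathbb F$ is an array. Let $\Pi$ be the composition of the $\ell$ axis maps that reduce modulo $\prod_{t\in\Sigma}(T_j-t)$. Then $\Pi a\in\mathbb F[T]_h$ has the same array as $a$, and it is zero exactly when this array is zero.

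Since $p_j>2h$, the product $(\Pi a)(\Pi b)$ is already reduced. Its array is therefore the pointwise product of the two arrays. A cyclic shift of an array along one axis is given by an axis map. Constants, sums, pointwise products, shifts and tests for the zero array thus each cost $O(1)$ equations (13).

Every permutation of $\Sigma^\ell$ is a product of $2\ell-1$ permutations, each of which moves points along a single axis. The factors can be found in polynomial time by bipartite matching (Beneš, 1965). Composing an array with one such factor amounts to adding its $h$ cyclic shifts, each multiplied by a known array of zeros and ones. An arbitrary permutation therefore costs $O(h)$ equations.

Assign distinct points of $\Sigma^\ell$ to the $3v$ literal occurrences of $\Phi$. Let the permutation $\phi$ cycle through the occurrences of each variable, and let $\psi$ cycle through the three occurrences in each clause. Both fix the unused points. Let $o$ be the indicator of the used points, and $o_+$ that of the positive literals. For an unknown array $x$, put $\bar x=x+o_+$ and impose

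$$x^2=x,\qquad x\circ\phi=x,\qquad o\cdot\bar x\cdot(\bar x\circ\psi)\cdot(\bar x\circ\psi^2)=0.$$

The first two conditions say that $x$ describes a Boolean assignment. In characteristic two, $\bar x$ marks the false literals, so the third says that every clause is satisfied. Writing these conditions in the form (13) gives the system.

**Step 2: tables and checks.** Represent the unknowns $a,b,\dots$ by polynomials $A,B,\dots$, not necessarily reduced. Each equation $E$ has a residual $F_E$, namely

$$A-\text{constant},\qquad A-B-B',\qquad A-BB',\qquad\text{or}\qquad A-LB.$$

The equation holds in $\mathbb K$ exactly when there are polynomials $C_{E,j}$ with

$$F_E=\sum_{j=1}^\ell Z_jC_{E,j}. \tag{14}$$

Let $j(E)$ be the direction of $L$ in the fourth case, and put $j(E)=1$ otherwise.

A *proof* consists of one table $\mathbb F^\ell\to\mathbb F$ for each $A$ and each $C_{E,j}$. There are two kinds of checks:

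- For each table and each line, check that the restriction has degree less than $3D$.
- For each $E$ and each $t\in\mathbb F^\ell$, check (14) at $t$. The value $(LB)(t)$ is computed by interpolating the table of $B$ on the line through $t$ in direction $j(E)$.

Each check reads entries at points of a single line.

Suppose that at most $8^{-\ell}q^{\ell-2}$ checks fail. By Lemma 1, each table agrees with a polynomial in $\mathbb F[T]_{3D}$ outside a fraction $4^{-\ell}/q$ of the points. In each direction, it therefore agrees with this polynomial on all but a fraction $4^{-\ell}$ of the lines.

Identity (14) involves at most $\ell+3$ tables. The corresponding polynomials satisfy it outside a fraction $(\ell+3)4^{-\ell}+8^{-\ell}<1/2$ of the points. Both sides have total degree less than $6\ell D\le q/4$, so (14) holds identically. The classes of these polynomials in $\mathbb K$ then solve the system. We conclude that

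$$\text{if $\Phi$ is unsatisfiable, every proof fails more than $8^{-\ell}q^{\ell-2}$ checks.} \tag{15}$$

**Step 3: a random proof and its simulation.** Suppose that $\Phi$ is satisfiable, and fix a solution of the system. For each unknown $a$, independently choose $A$ uniformly among its representatives in $\mathbb F[T]_D$. Then, independently for each $E$, choose $(C_{E,j})_{j\le\ell}$ uniformly among the solutions of (14) in $(\mathbb F[T]_{3D})^\ell$. Solutions exist by (12). The resulting proof passes all checks.

Let $U\subset\mathbb F^\ell$ with $|U|\le h^{\ell-1}$. We show how to sample the joint restriction of all tables to $U$ without knowing the solution.

For each $j$, the reduced polynomials not involving $T_j$ form a space of dimension $\prod_{i\ne j}p_i>|U|$. Some nonzero member therefore vanishes on $U$. It is invertible in the subfield of $\mathbb K$ generated by the variables other than $T_j$. Multiplying it by its reduced inverse, without reducing the product, gives $\chi_j\in\mathbb F[T]_{2p_\ell}$ such that

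$$\chi_j\text{ does not involve }T_j,\qquad\chi_j|_U=0,\qquad\chi_j\equiv1\pmod{\mathcal I}.$$

Put $\chi=\chi_1\cdots\chi_\ell$. The simulator proceeds as follows.

1. For each unknown, it draws $A^0$ uniformly from $\mathcal I\cap\mathbb F[T]_D$. It forms the residuals $F_E^0\in\mathbb F[T]_{2D}$ of these polynomials.
2. Using (12), it writes $(1-\chi_{j(E)})F_E^0=\sum_jZ_jC^0_{E,j}$ with $C^0_{E,j}\in\mathbb F[T]_{3D}$.
3. For each $E$, it draws $(N_{E,j})_j$ uniformly among the solutions of $\sum_jZ_jN_{E,j}=0$ in $(\mathbb F[T]_{3D})^\ell$.
4. It returns the restrictions of $A^0$ and $C^0_{E,j}+N_{E,j}$ to $U$.

All draws are independent. These steps are linear algebra over $\mathbb F$ in dimension $O(v)$, and they are well defined whether or not $\Phi$ is satisfiable.

To verify the law of the output, put $A=A^0+\chi a$. We have $\chi a\in\mathbb F[T]_D$ and $\chi a\equiv a\pmod{\mathcal I}$. The polynomials $A$ thus have the same joint law as in the random proof. Their residuals satisfy

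$$F_E=F_E^0+\chi_{j(E)}K_E$$

for some polynomial $K_E$. For the first three forms in (13), this holds because $A\equiv A^0\pmod\chi$ for every unknown. For the fourth, we also use that $L$ commutes with multiplication by $\chi_{j(E)}$.

Degrees in each variable add under multiplication, so $K_E\in\mathbb F[T]_{2D}$. Moreover, $F_E^0+K_E\equiv F_E\equiv0\pmod{\mathcal I}$. By (12), we can write $F_E^0+K_E=\sum_jZ_jC^1_{E,j}$ with $C^1_{E,j}\in\mathbb F[T]_{2D}$. Since

$$F_E=(1-\chi_{j(E)})F_E^0+\chi_{j(E)}(F_E^0+K_E),$$

the polynomials

$$C_{E,j}=C^0_{E,j}+\chi_{j(E)}C^1_{E,j}+N_{E,j}\in\mathbb F[T]_{3D}$$

solve (14). Conditionally on the polynomials $A$, they are a fixed solution plus a uniform solution of the homogeneous equation. Hence $(A,C)$ has exactly the law of the random proof. Every $\chi_j$ vanishes on $U$, so the restriction of $(A,C)$ to $U$ is the output of the simulator.

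**Step 4: the quadratic polynomial.** Write each table entry as $\log_2q$ bits. Each check takes $O(q^2)$ field operations, so it is computed by its own circuit of $O(q^3)$ NAND gates. Introduce one Boolean variable for each table bit and each gate.

For a gate with inputs $x,x'$ and output $1-z$, use the penalty of Rosenberg (1975),

$$xx'-2z(x+x')+3z,$$

replacing $xx'$ by $x$ if the two inputs coincide. It equals $0$ if the gate is correct, and $1$ or $3$ otherwise. For the final output $y$ of each circuit, add the penalty $1-y$. Change variables from $\{0,1\}$ to $\{\pm1\}$, and let $R$ be the sum of all penalties.

There are $O(q^{\ell+1})$ checks. The numbers of variables and of terms are therefore $O(q^{\ell+4})=O(v^{1+4/\ell})$. Each table entry is read by $O(q^2)$ checks, so each variable occurs in $O(q^5)=O(v^{5/\ell})$ terms. As $5/\ell<\beta$, property (i) holds for large $v$, after adding unused variables to reach $d$.

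A failing check forces a nonzero penalty in its own circuit. Since $8^{-\ell}q^{\ell-2}\ge\Gamma$ for large $v$, property (ii) follows from (15).

Finally, let $Y$ consist of the random proof of Step 3, the correct gate values, and the value $1$ for unused variables. Then $R(Y)=0$. Any $\Gamma$ coordinates of $Y$ are determined by the tables on a union $U$ of at most $\Gamma$ lines. For large $v$ we have $|U|\le q\Gamma\le h^{\ell-1}$, so Step 3 gives property (iii). □

### 5.4 Proof of Theorem 2

We first solve the herding step. Enumeration over a few leading directions follows Frieze and Kannan (1999) and Fernandez de la Vega et al. (2005).

**Lemma 2.** *Let $f=\sum_{i=1}^Na_ik(\cdot,x_i)$ with $x_i\in\mathcal X$ and $\|f\|_{\mathcal H}\le1$, and let $0<\delta<1/2$. A point $x\in\mathcal X$ with $f(x)\ge\max_{\mathcal X}f-10\delta$ can be found in time $\mathrm{poly}(N,d,\log(2+\|a\|_1))\,(1/\delta)^{O(\delta^{-2})}$.*

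*Proof.* Use the variable $z=x/\sqrt d$, which ranges over a cube inscribed in the unit ball. The function $f$ is 1-Lipschitz in $z$. Put $r=\lceil\delta^{-2}\rceil$. If $d\le r$, it suffices to search a grid of mesh $\delta$ in $\mathcal X$. Assume therefore that $d>r$.

Write $f=e^{-\|z\|^2/2}F(z)$, where $F(z)=\sum_ib_ie^{\langle z,z_i\rangle}$ and $b_i=a_ie^{-\|z_i\|^2/2}$. Define

$$M_j=\sum_ib_iz_i^{\otimes j},\qquad B=\sum_{i,i'}b_ib_{i'}e^{\langle z_i,z_{i'}\rangle/2}z_iz_{i'}^\top.$$

Let $M_{j+1}u$ denote contraction with a vector $u$ in one index. Expanding the exponentials gives

$$\|f\|_{\mathcal H}^2=\sum_{j\ge0}\frac{\|M_j\|^2}{j!},\qquad\|u\|_B^2:=u^\top Bu=\sum_{j\ge0}\frac{\|M_{j+1}u\|^2}{2^jj!}.$$

Thus $B$ is positive semidefinite, and $\operatorname{tr}B\le1$ because $j+1\le2^j$. For $\|z\|\le1$, the Cauchy–Schwarz inequality gives

$$|\partial_uF(z)|=\Big|\sum_{j\ge0}\frac{\langle M_{j+1}u,z^{\otimes j}\rangle}{j!}\Big|\le e\|u\|_B. \tag{16}$$

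Divide the cube into at most $(3/\delta)^r$ polytopes by confining the coordinates along the $r$ leading eigenvectors of $B$ to intervals of length $\delta$. The remaining eigenvalues are at most $1/r\le\delta^2$. Two points $z,z'$ of one polytope therefore satisfy $\|z-z'\|_B^2\le\delta^2+4\delta^2$.

In each nonempty polytope, find the point $z^-$ of least Euclidean norm by convex quadratic programming. Independent unbiased rounding of its coordinates gives a vertex $z^+$ of the cube with

$$\mathbb E\|z^+-z^-\|_B^2\le\operatorname{tr}B/d\le\delta^2.$$

The method of conditional expectations finds a vertex with $\|z^+-z^-\|_B\le\delta$. Return the best of all the points $z^\pm$.

Let $z^*$ maximize $f$, and consider its polytope. By (16), $|F(z^\pm)-F(z^*)|\le e(\sqrt5+1)\delta<9\delta$. Also $\|z^-\|\le\|z^*\|\le\|z^+\|=1$. If $F(z^*)\ge0$, it follows that $f(z^-)\ge f(z^*)-9\delta$. Otherwise $f(z^+)\ge f(z^*)-9\delta$.

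It suffices to compute the function values, the matrix $B$ and its spectral decomposition to absolute accuracy $\mathrm{poly}(\delta/d)$. This adds at most $\delta$ to the error. □

*Proof of Theorem 2.* We run herding with an approximate maximization step (Chen et al., 2010; Bach et al., 2012). Put $f_0=0$. Apply Lemma 2, with $\delta/10$ in place of $\delta$, to $f_t/(1+\|f_t\|_{\mathcal H})$. This gives $x_{t+1}\in\mathcal X$ with

$$f_t(x_{t+1})\ge\max_{\mathcal X}f_t-\delta(1+\|f_t\|_{\mathcal H}).$$

Set $f_{t+1}=f_t+\hat m_P-k(\cdot,x_{t+1})$. We have

$$\langle f_t,\hat m_P\rangle_{\mathcal H}\le\max_{\mathcal X}f_t+\varepsilon\|f_t\|_{\mathcal H},\qquad\|\hat m_P-k(\cdot,x_{t+1})\|_{\mathcal H}\le\sqrt2+\varepsilon.$$

Therefore

$$\|f_{t+1}\|_{\mathcal H}^2\le\|f_t\|_{\mathcal H}^2+2(\varepsilon+\delta)\|f_t\|_{\mathcal H}+(2+\varepsilon)^2.$$

By induction, $\|f_t\|_{\mathcal H}\le(\varepsilon+\delta)t+(2+\varepsilon)\sqrt t$. Stop at the first power of two $t\ge\delta^{-2}$, and let $\hat P$ be the empirical distribution of $x_1,\dots,x_t$. Since $f_t=t(\hat m_P-m_{\hat P})$,

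$$\|m_{\hat P}-m_P\|_{\mathcal H}\le2\varepsilon+\delta+(2+\varepsilon)\delta\le3\varepsilon+3\delta.$$

For the last assertion, take $\delta=n^{-1/2}$ and replace Lemma 2 by the polynomial method of Lee et al. (2021). On $\mathcal X\times\mathcal X$ the exponent of the kernel lies in $[-2,0]$, and the coefficients of $f_t$ have absolute sum $\mathrm{poly}(n)$. Taylor expansion thus approximates $f_t$ on $\mathcal X$, to within $\delta/10$, by a polynomial of degree $O(\log n)$.

The solvability of $s$ polynomial inequalities of degree at most $M$ in $d$ real unknowns can be decided in time $(sM)^{O(d)}$ times a polynomial in the bit length of the coefficients (Renegar, 1992). Bisection on the value and then on the coordinates, with $s=2d+1$, finds the required point. Each herding step takes time $\mathrm{poly}(n)(d\log n)^{O(d)}$, which is polynomial for $d\le\log n/\log\log n$. □

## 6 Conclusions

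A signed estimate of a Gaussian kernel mean can converge at nearly the parametric rate while, under rETH, every distribution on the cube obtained from it in polynomial time has worst-case error of order $(\log n)^{-1/2+o(1)}$ or more. Herding with a spectral search attains this exponent. Efficient recovery at a polynomial rate in high dimension must therefore rely on further assumptions, such as a moderate density ratio between the target and the law of the sample points.

For decoders that may leave the cube, our results place the optimal exponent of $1/\log n$ between $1/2$ and $3/2$. Its exact value remains open.

## References

Babai, L., Fortnow, L., Levin, L. A., and Szegedy, M. (1991). Checking computations in polylogarithmic time. In *STOC*.

Bach, F., Lacoste-Julien, S., and Obozinski, G. (2012). On the equivalence between herding and conditional gradient algorithms. In *ICML*.

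Ben-Sasson, E., Chiesa, A., Gabizon, A., and Virza, M. (2016). Quasi-linear size zero knowledge from linear-algebraic PCPs. In *TCC*.

Ben-Sasson, E. and Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2).

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Bresler, G., Gamarnik, D., and Shah, D. (2014). Hardness of parameter estimation in graphical models. In *NIPS*.

Broadbent, A. and Grilo, A. B. (2020). QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. In *FOCS*.

Cascudo, I., Cramer, R., Xing, C., and Yuan, C. (2018). Amortized complexity of information-theoretically secure MPC revisited. In *CRYPTO*.

Chen, H., Cramer, R., de Haan, R., and Cascudo, I. (2008). Strongly multiplicative ramp schemes from high degree rational points on curves. In *EUROCRYPT*.

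Chen, Y., Welling, M., and Smola, A. (2010). Super-samples from kernel herding. In *UAI*.

Fernandez de la Vega, W., Karpinski, M., Kannan, R., and Vempala, S. (2005). Tensor decomposition and approximation schemes for constraint satisfaction problems. In *STOC*.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19(2).

Fukumizu, K., Song, L., and Gretton, A. (2011). Kernel Bayes' rule. In *NIPS*.

Gur, T., O'Connor, J., and Spooner, N. (2025). A zero-knowledge PCP theorem. In *STOC*.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4).

Kanagawa, M. and Fukumizu, K. (2014). Recovering distributions from Gaussian RKHS embeddings. In *AISTATS*.

Kanagawa, M., Nishiyama, Y., Gretton, A., and Fukumizu, K. (2016). Filtering with state-observation examples via kernel Monte Carlo filter. *Neural Computation*, 28(2).

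Kilian, J., Petrank, E., and Tardos, G. (1997). Probabilistically checkable proofs with zero knowledge. In *STOC*.

Lee, J. C. H., Li, J., Musco, C., Phillips, J. M., and Tai, W. M. (2021). Finding an approximate mode of a kernel density estimate. In *ESA*. arXiv:1912.07673.

Luo, X., Musco, C., and Widdershoven, C. (2023). Dimensionality reduction for general KDE mode finding. In *ICML*.

McCalman, L., O'Callaghan, S., and Ramos, F. (2013). Multi-modal estimation with kernel embeddings for learning motion models. In *ICRA*.

Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation*, 32(2).

Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 9(2).

Muandet, K., Fukumizu, K., Sriperumbudur, B., and Schölkopf, B. (2017). Kernel mean embedding of distributions: A review and beyond. *Found. Trends Mach. Learn.*, 10(1–2).

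Pegoraro, M. (2026). Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715.

Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. *Math. Program.*, 50.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 13(3).

Rosenberg, I. G. (1975). Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.*, 17.

Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54.

Smola, A., Gretton, A., Song, L., and Schölkopf, B. (2007). A Hilbert space embedding for distributions. In *ALT*.

Song, L., Huang, J., Smola, A., and Fukumizu, K. (2009). Hilbert space embeddings of conditional distributions with applications to dynamical systems. In *ICML*.

Song, L., Zhang, X., Smola, A., Gretton, A., and Schölkopf, B. (2008). Tailoring density estimation via reproducing kernel moment matching. In *ICML*.

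Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR*, 24.
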